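# A Short Proof of the LARM Theorem for Time-Series Anomaly Detection Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anomaly detectors for time series are selected by their scores, so the guarantees of an evaluation metric should be easy to verify. Wagner et al. formulate nine properties of such metrics. Their main theorem, verified one property at a time, states that their metric LARM satisfies all nine. We prove it by a single argument with two cases: the numbers of alarms differ, or they agree. The argument identifies exactly the parameters for which the theorem holds, including the default ones. In particular, a timing condition that the original proof uses without stating it turns out to be necessary. We also derive the companion theorem, that none of 37 earlier metrics satisfies all nine properties, from one pair of predictions.

## 1 Introduction

Methods for time-series anomaly detection (TSAD) watch a stream of measurements and raise alarms. A useful method reports each anomaly promptly and once, and stays silent otherwise. An evaluation metric has to express these preferences in one number.

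Wagner et al. (2025) turn the preferences into nine formal properties. They show that none of 37 established metrics has all of them (their Thm. 5.1) and that their metric LARM does (their Thm. 6.1, the main theorem). They prove the first result metric by metric, and the second by nine separate computations.

Our contributions are the following.

- **A two-case proof of the main theorem** (Thm. 6.1, proved in Appendix A.1). It uses no lemma, only two interval bounds and a cancellation.
- **The exact hypotheses.** The same argument proves the converse. Read literally, the original statement lacks one condition and is false without it (Proposition 6.3). We prove its conclusion for every choice of parameters for which that conclusion is true.
- **One counterexample for all 37 metrics** (Thm. 5.1).

We use the definitions of Wagner et al., but none of their results.

## 2 Why should one argument suffice?

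Take a series of three time steps, all anomalous. With its default parameters, LARM scores the eight possible predictions as follows.

| Prediction | 111 | 110 | 100 | 011 | 010 | 001 | 101 | 000 |
|---|---|---|---|---|---|---|---|---|
| Alarms | 1 | 1 | 1 | 1 | 1 | 1 | 2 | 0 |
| 32 × score | 30 | 28 | 24 | 22 | 20 | 18 | 13 | 0 |

Every prediction with one alarm scores in $[1/2,1)$, and the prediction with two alarms scores in $[1/4,1/2)$. The number of alarms selects an interval, and the remaining details only move the score within it.

The properties have the same structure. Apart from the demand that anomalies be detected, no property prefers the prediction with more alarms. The intervals therefore settle all comparisons with unequal numbers of alarms at once. With equal numbers, the count cancels, and what remains is the hypothesis on the parameters.

## 3 Related Work

**The original proofs.** The properties, LARM, and both theorems are due to Wagner et al. (2025). We know of no other proof of either theorem. They motivate LARM informally through tiers of scores, and our two interval bounds occur in their verification of Properties 2 and 4. We show that no further estimate is needed and that the argument is reversible. Our counterexample is modeled on their examples for Property 2. All references to their paper concern the arXiv version, which we have not compared with the AISTATS 2026 text.

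**Lexicographic evaluation.** Encoding a lexicographic order by disjoint intervals is a standard device. In information retrieval, Ferrante et al. (2015) study replacement and swap conditions that resemble Properties 7 and 9. Up to scaling, the default alignment function of LARM is rank-biased precision with persistence $1/2$ (Moffat and Zobel, 2008). It is known to order binary sequences lexicographically (Ferrante et al., 2017), which is the idea behind Corollary 6.2. Diaz (2023) evaluates rankings by this order directly.

**Other TSAD metrics.** Sørbø and Ruocco (2024) compare metrics on examples. Kotowski et al. (2024) and Li et al. (2026) propose metrics that account for repeated or scattered alarms. These are not among the 37, and we make no claim about them.

## 4 Restating the Properties

In this section, we fix the notation and rewrite the nine properties in a common form.

### 4.1 Setting

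A metric $m$ assigns a real number $m(g,p)$ to a ground truth $g\in\{0,1\}^n$ and a prediction $p\in\{0,1\}^n$. Larger values are better. A *window* is a maximal interval on which $g$ is constant. It is an *anomaly* if $g=1$ there, and *normal* otherwise. We write $p_W$ for the restriction of $p$ to a window $W$.

For a binary word $x$, let $|x|$ be its number of ones. Let $r(x)$ be its number of *alarms*, that is, maximal runs of ones.

### 4.2 Conventions

An average over no anomalies is zero. Property 2 refers to the last one of a word, so that word is nonzero; otherwise Property 2 would contradict Property 1. As in the original proof, "increasing" means strictly increasing.

### 4.3 The nine properties

Fix a window $W$ and predictions $p,q$, and put $x=p_W$ and $y=q_W$. The predictions agree outside $W$, with the exception stated in Property 6. Property 5 requires $m(g,p)=m(g,q)$. Every other property requires $m(g,p)>m(g,q)$.

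| Property | $W$ | Hypothesis |
|---|---|---|
| 1. Detection | anomaly | $x\ne0$ and $y=0$ |
| 2. Redundant alarms | anomaly | $x\neq0$, $y$ is $x$ with ones added after its last one, and $r(y)=r(x)+1$ |
| 3. False positives | normal | $y$ is $x$ with a single 0 changed to 1, and $r(x)=r(y)$ |
| 4. False alarms | normal | $r(x)<r(y)$ |
| 5. Permutations | normal | $\lvert x\rvert=\lvert y\rvert$ and $r(x)=r(y)$ |
| 6. Trust | normal | $x=0$ and $\lvert y\rvert=1$; the predictions may also differ on one anomaly $A$ with $r(p_A)=r(q_A)$ |
| 7. True positives | anomaly | $x$ is $y$ with a single 0 changed to 1, and $r(x)\le r(y)$ |
| 8. Alarm timing | anomaly | $\lvert x\rvert=\lvert y\rvert$, $r(x)=r(y)$, and the first 1 of $x$ precedes that of $y$ |
| 9. Early bias | anomaly | $x$ is $y$ with a single 1 moved to an earlier free position, and $r(x)\le r(y)$ |

### 4.4 What about the advanced properties?

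Wagner et al. also give nine advanced properties and a corresponding metric, ALARM. We do not treat this extension, because as printed its Properties 11 and 16 are incompatible. For $g=111$, Property 11 (redundant alarms) requires $m(g,100)>m(g,101)$. Property 16 (true positives) has no condition on the number of alarms and requires the reverse.

## 5 One example where all 37 metrics fail

We take the 37 metrics as defined by Wagner et al. (2025, Table 1 and Appendix D), with the weights and cardinality factors that they fix for the range-based metrics. Other parameters are arbitrary.

**Theorem 5.1.** *Let $n\ge5$ and*

$$g=11111\,0^{n-5},\qquad p=10000\,0^{n-5},\qquad q=10111\,0^{n-5}.$$

*Each of the 37 metrics rates $q$ at least as highly as $p$. Hence each violates Property 2, and none satisfies all nine properties.*

Both predictions begin on time and have no false positives, while $q$ covers more of the anomaly. The proof is in Appendix B. Wagner et al. also tabulate the other eight properties for each metric. Their theorem does not need those entries, and we do not reprove them.

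## 6 When LARM satisfies all properties

Let $\alpha$ map words on anomalies to $[0,1)$, and let $\beta\colon\{0,1,2,\dots\}\to[0,1]$. Define a *reward* and a *penalty* by

$$a(x)=\begin{cases}(1+\alpha(x))\,2^{-r(x)},&x\ne0,\\0,&x=0,\end{cases}\qquad b(x)=2r(x)+\beta(|x|).$$

If $g$ has $K$ anomalies, LARM is the mean reward minus the total penalty:

$$L(g,p)=\frac1K\sum_{A\text{ anomaly}}a(p_A)-\sum_{N\text{ normal}}b(p_N).$$

We consider the following conditions, where $j\in\{7,8,9\}$.

- **(A$_j$)** $\alpha(x)>\alpha(y)$ whenever $x,y$ are as in Property $j$ and $r(x)=r(y)$.
- **(B)** $\beta(k+1)>\beta(k)$ for all $k\ge1$.

**Theorem 6.1 (main theorem).** *LARM satisfies Properties 1–9 if and only if* (A$_7$), (A$_8$), (A$_9$), *and* (B) *hold. More precisely, Properties 1, 2, 4, 5, and 6 always hold, Property 3 is equivalent to* (B), *and Property $j$ is equivalent to* (A$_j$) *for $j=7,8,9$.*

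This covers the default parameters of Wagner et al. Their formula for $\beta$ leaves $\beta(0)$ undefined, but every admissible value works.

**Corollary 6.2.** *Let $\alpha(x)=\sum_{i\in A}x(i)2^{-i}$ on each anomaly $A$. Let $\beta(k)=1-1/k$ for $k\ge1$, and let $\beta(0)\in[0,1]$. Then LARM satisfies all nine properties.*

The original theorem assumes that $\alpha$ and $\beta$ increase with the number of ones, and that $\alpha$ has early bias in the sense of Property 9. These assumptions imply (A$_7$), (A$_9$), and (B). The original proof also uses (A$_8$), in its step for Property 8. If early bias is understood to include (A$_8$), the original theorem is thus a special case of Thm. 6.1. If not, (A$_8$) has to be added.

**Proposition 6.3.** *There is an $\alpha$ with values in $[0,1)$ that increases with the number of ones, and increases whenever a one is moved earlier, but for which LARM violates Property 8.*

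All three statements are proved in Appendix A.

## 7 Conclusion

On a normal window or a detected anomaly, LARM counts alarms first and uses $\alpha$ or $\beta$ only to break ties. This observation proves the nine properties together and gives the exact conditions on the parameters. The 37 earlier metrics fail on a common example because extra coverage can offset a redundant alarm, if they notice that alarm at all.

## Appendix A: Proofs for LARM

### A.1 Proof of Theorem 6.1

The ranges of $\alpha$ and $\beta$ give

$$a(x)\in\big[2^{-r(x)},\,2^{1-r(x)}\big)\quad(x\ne0),\qquad b(x)\in\big[2r(x),\,2r(x)+1\big].\tag{1}$$

In particular, $0<a(x)<1$ for $x\ne0$, and Property 1 follows. In every other property we have $r(x)\le r(y)$, and $x,y\neq0$ if $W$ is an anomaly.

**Case $r(x)<r(y)$.** If $W$ is an anomaly, (1) gives $a(x)>a(y)$. If $W$ is normal, (1) gives $b(y)-b(x)\ge1$. This exceeds any change in the mean reward, which always lies in $[0,1)$. Either way, $L(g,p)>L(g,q)$, as required.

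**Case $r(x)=r(y)$.** Only Properties 3, 5, 7, 8, and 9 allow this. The other windows cancel, leaving

$$L(g,p)-L(g,q)=\begin{cases}\dfrac{\alpha(x)-\alpha(y)}{K\,2^{r(x)}},&W\text{ an anomaly},\\[2ex]\beta(|y|)-\beta(|x|),&W\text{ normal}.\end{cases}$$

For Property 5 this is zero. For Property $j\in\{7,8,9\}$, its positivity is exactly (A$_j$). For Property 3, its positivity is exactly (B): there $|y|=|x|+1$, the equality $r(x)=r(y)$ forces $|x|\ge1$, and each $|x|=k\ge1$ occurs with $x=1^k0$ and $y=1^{k+1}$. ∎

### A.2 Proof of Corollary 6.2

The ranges of $\alpha$ and $\beta$ and condition (B) are immediate. In each of Properties 7–9, the first position $h$ at which $x$ and $y$ differ has $x(h)=1$ and $y(h)=0$. Since $A$ is finite,

$$\alpha(x)-\alpha(y)\ge2^{-h}-\sum_{i\in A,\ i>h}2^{-i}>0.$$

Thus (A$_7$)–(A$_9$) hold, and Thm. 6.1 applies. ∎

### A.3 Proof of Proposition 6.3

Number the positions of an anomaly $1,\dots,\ell$, and set

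$$\sigma(x)=\sum_{i=1}^{\ell}x(i)\,2^{i-\ell-1},\qquad\alpha(x)=\frac{|x|-\sigma(x)}{\ell}.$$

We have $\sigma(0)=0$, and $0<\sigma(x)<1$ otherwise. Hence $\alpha$ takes values in $[0,1)$, and $|x|>|y|$ implies $\alpha(x)>\alpha(y)$. Moving a one earlier lowers $\sigma$ and so raises $\alpha$.

The words $x=10001$ and $y=01010$ satisfy the hypothesis of Property 8. However, $\sigma(x)=17/32>10/32=\sigma(y)$, so $\alpha(x)<\alpha(y)$. Thus (A$_8$) fails, and by Thm. 6.1 so does Property 8. ∎

## Appendix B: Proof of Theorem 5.1

The only anomaly is $A=\{1,\dots,5\}$, and $q$ adds a second alarm to $p$ inside it. Property 2 therefore requires that $p$ be strictly preferred. Neither prediction has a false positive, and both flag step 1. We sort the metrics by what they depend on in this situation. Below, $\lambda\in[0,1]$ is a mixing weight, and $\kappa,\delta,\theta,\theta_r,\theta_p$ are the metrics' thresholds.

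**First detection (15 metrics).** These are precision, recall, and F1 in their point-adjusted, event-wise, and $k$-delay forms, together with F1$_{lsa}$, F1$_{PADF}$, F1$_{reduced\text{-}length}$, F1$_{BA}$, NAB, and AAD. Without false positives, each depends only on the first flagged step of $A$, so $p$ and $q$ tie. The first thirteen equal 1, NAB equals 100, and AAD equals 0.

**Precision (6 metrics).** Precision, Precision$_{TS}$, TPrec, $P_\delta$, TaP, and $P_{Precision}$ average a quantity over the flagged steps or the alarms. This quantity is the same for all steps or alarms inside $A$, so $p$ and $q$ tie. The first four equal 1, TaP equals $\lambda\mathbf 1[\theta\le1]+1-\lambda$, and $P_{Precision}$ equals $1-5/n$.

**Coverage (6 metrics).** Let $c$ be the flagged fraction of $A$, which is $1/5$ for $p$ and $4/5$ for $q$. The definitions reduce to

$$\mathrm{Recall}=c,\qquad \mathrm{TaR}=\lambda\mathbf 1[c\ge\theta]+(1-\lambda)c,\qquad \mathrm{F1}_{PA\%\kappa}=\begin{cases}1,&c>\kappa,\\ \frac{2c}{1+c},&c\le\kappa,\end{cases}$$

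$$\mathrm{eTaP}=\mathbf 1[c\ge\theta_r,\ \theta_p\le1],\qquad\mathrm{eTaR}=\tfrac{1+c}{2}\,\mathrm{eTaP}.$$

The last two use the largest solution of the recursion defining these metrics; the empty solution would give a tie. All five expressions are nondecreasing in $c$. So is the sixth metric, the integral of $\mathrm{F1}_{PA\%\kappa}$ over $\kappa$.

**Distance (3 metrics).** Let $d_i$ be the distance from $i\in A$ to the nearest flagged step. Then

$$R_\delta=\frac15\sum_{i\in A}\mathbf 1[d_i\le\delta],\qquad P_{Recall}=\frac15\sum_{i\in A}\Big(1-\frac{d_i+\min\{d_i,\,i-1,\,n-i\}}{n}\Big),\qquad\mathrm{TD}=\sum_{i\in A}d_i,$$

where a smaller TD is better. No $d_i$ increases from $p$ to $q$, so none of the three gets worse. Also $P_{Recall}>0$, because $d_i\le i-1$ bounds each numerator by $n-1$.

**Range-based recall (2 metrics).** We have $\mathrm{Recall}_{TS}=\lambda+(1-\lambda)\gamma\omega$ and $\mathrm{TRec}=\gamma\omega$. Here $\omega$ is the flagged fraction of $A$ under the weights $6,5,4,3,2$. The cardinality factor $\gamma$ is 1 for one alarm. For two alarms it is $1/2$, or $19/20$ under the recursive formula for TRec. Thus $\gamma\omega=6/20$ for $p$, whereas $\gamma\omega\ge\frac12\cdot\frac{15}{20}>\frac6{20}$ for $q$.

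**Harmonic means (5 metrics).** F1, F$_{c1}$, F1$_{TS}$, TF1, and F1$_{affiliation}$ have the form $2uv/(u+v)$, with a precision $u\ge0$ and a recall $v>0$ treated above. This expression is nondecreasing in both arguments, so none of them prefers $p$.

The six groups contain $15+6+6+3+2+5=37$ metrics. ∎
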